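# Probabilistic Partial Set Covering with Polynomially Many Oracle Cuts and an Asymptotically Optimal Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic partial set covering problem (PPSC) asks for a cheapest selection of sets that covers at least $\tau$ of $m$ items with probability at least $1-\epsilon$. Wu and Küçükyavuz solve it by delayed constraint generation with a probability oracle. We show that, after any polynomial number of their no-good cuts, the lower bound can still be off by a factor $\Omega(m/\log m)$. We then introduce oracle cuts that separate fractional points. Under independent probability coverage, polynomially many of these cuts yield an exactly feasible solution and a lower bound within a factor $\ln\Delta+O(\ln\ln\Delta)$ of each other, where $\Delta\le m$ is the size of the largest set. The algorithm is deterministic, runs in polynomial time, and applies to all nonnegative costs, targets and risk levels. Unless P = NP, the factor is optimal up to the constant in the second-order term. For the linear threshold model with $0<\epsilon\le 1/2$, we obtain the factor $2\ln(1/\epsilon)+O(1)$. The main tool is a comparison inequality for Poisson binomial tails.

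## 1. Introduction

A chance-constrained program [3] minimizes cost while requiring a random event to occur with a prescribed probability. We study a covering problem of this kind. Let $V_1=\{1,\dots,n\}$ index sets with costs $b_j\in\mathbb Z_+$, and let $V_2=\{1,\dots,m\}$ index items. We identify a selection $X\subseteq V_1$ with its incidence vector $x$, and write $b(X)=b^\top x$. The selection covers each item $i$ independently with probability $P(X,i)$. For rational data $a_{ij}\in[0,1]$, there are two standard models:

- *Independent probability coverage:* $P(X,i)=1-\prod_{j\in X}(1-a_{ij})$.
- *Linear thresholds:* $P(X,i)=\sum_{j\in X}a_{ij}$, where $\sum_{j\in V_1}a_{ij}\le1$.

Let $\sigma(X)$ be the number of covered items. Given $\tau\in\{1,\dots,m\}$ and a rational $\epsilon\in[0,1]$, the probabilistic partial set covering problem (PPSC) is
$$
\mathrm{OPT}=\min\{b(X):\ \mathcal A(X)\ge1-\epsilon\},\qquad \mathcal A(X):=\mathbb P(\sigma(X)\ge\tau).
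$$
A dynamic program evaluates $\mathcal A$ exactly in polynomial time [16, 18]. It serves as the *probability oracle*.

The main result of Wu and Küçükyavuz [16] is a delayed constraint generation method that solves PPSC under the true distribution with this oracle. Each iteration solves an integer program and, if the oracle rejects the solution, adds a strengthened no-good cut. For large instances, they use the oracle to repair the solution of a sample approximation, which gives a feasible solution with no a priori bound on its cost. They suggest more effective feasibility cuts as a direction for further work.

Their exact method can need $2^{m/2-1}$ cuts, and polynomially many cuts can leave a gap of $\Omega(m/\log m)$ (Example 3.3). We show that polynomially many cuts of a different kind reduce the gap essentially as far as any polynomial-time method can. Let $\Delta\ge1$ bound the number of items $i$ with $a_{ij}>0$, for each $j$. We may take $\Delta\le m$.

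**Theorem 1.1.** *Under independent probability coverage, there is a deterministic polynomial-time delayed constraint generation algorithm that, for every feasible instance of PPSC, returns a selection $S$ and a number $B$ such that*
$$
\mathcal A(S)\ge1-\epsilon,\qquad B\le \mathrm{OPT}\le b(S)\le\rho B,\qquad \rho:=\ln\Delta+3\ln\ln(3\Delta)+340 .
$$

The target and the risk level are not relaxed, and $\rho$ does not depend on $\epsilon$, $\tau$, $n$, or the magnitudes of the data. For every $\epsilon<1$, set covering is the special case $a_{ij}\in\{0,1\}$, $\tau=m$. It is NP-hard to approximate within $(1-\alpha)\ln m$ for every fixed $\alpha>0$ [6], and within $\ln\Delta-O(\ln\ln\Delta)$ for large $\Delta$ [14]. Hence, unless P = NP, the approximation threshold of PPSC in this model is $\ln\Delta\pm O(\ln\ln\Delta)$.

The linear threshold model behaves differently.

**Theorem 1.2.** *Under linear thresholds with $0<\epsilon\le1/2$, there is a deterministic polynomial-time algorithm that, for every feasible instance, returns a feasible selection of cost at most $(2\ln(1/\epsilon)+79)\,\mathrm{OPT}$.*

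The closest earlier guarantee is due to Zhang et al. [18], who introduced the problem. For unit costs, they obtain a factor $O(\log(m+n))$ together with an additive error $O(\sqrt{m+n})$. This error comes from replacing the chance constraint by a constraint on expected coverage. Feng et al. [7] consider general costs and networks, and also work through expected coverage. In contrast, our bounds have no additive error.

Purely multiplicative logarithmic factors are known when taking logarithms makes the chance constraint separable. This happens for independent random demands [1]. It also happens for one chance constraint per item [8], which gives a covering integer program approximable within $\ln\Delta+\ln\ln\Delta+O(1)$ [4]. Exact methods for a multicover version of the latter model appear in [17]. The constraint of PPSC does not separate in this way for general $\tau$, and we know of no earlier logarithmic guarantee for it that is free of additive error.

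The paper is organized as follows. In Section 2, we show that a separable function can certify an exact inequality between two Poisson binomial tails. In Section 3, we first strengthen the cuts used in [16]. We then derive cuts at fractional points and prove Theorems 1.1 and 1.2. Section 4 concludes.

## 2. Chance Constraints with a Poisson Binomial Oracle

Fix $r\in\{1,\dots,m\}$. For $y\in(0,1)^m$, let $Y=\sum_iY_i$ be a sum of independent Bernoulli variables with means $y_i$. Define the positive functions
$$
T(y)=\mathbb P(Y\ge r),\qquad h(y)=\frac{\mathbb P(Y=r-1)}{T(y)},\qquad d_i(y)=\frac{\partial\ln T}{\partial y_i}.
$$
We use the classical fact that the mass function of such a sum is log-concave (see [13]).

**Lemma 2.1.** *For every $i$, the following hold on $(0,1)^m$.*

*(i) $\partial h/\partial y_i<0$.*

*(ii) $d_i$ is nonincreasing in every coordinate of $y$.*

*(iii) $d_i\ge h/(1+hy_i)$, $\ (1-y_i)d_i\le h$, and $y_id_i\le1$.*

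*(iv) If $T\le1/2$, then $y_id_i\le2h$.*

*Proof.* Let $f_k=\mathbb P(Y-Y_i=k)$ and $t_k=\mathbb P(Y-Y_i\ge k)$. Then
$$
\omega:=t_{r-1}^2-t_{r-2}t_r=f_{r-1}t_{r-1}-f_{r-2}t_r=\sum_{k=r-1}^{m-1}(f_{r-1}f_k-f_{r-2}f_{k+1})>0,
$$
because every term is nonnegative by log-concavity and the last is positive. Conditioning on $Y_i$ gives
$$
T=t_r+y_if_{r-1},\qquad d_i=\frac{f_{r-1}}T,\qquad 1+h=\frac{(1-y_i)t_{r-1}+y_it_{r-2}}{T}.
$$

(i) Differentiating gives $\partial h/\partial y_i=-\omega/T^2$.

(ii) We have $1/d_i=y_i+t_r/f_{r-1}$. The fraction is zero if $r=m$. Otherwise it is the reciprocal of the function $h$ for the other $m-1$ variables, so it is nondecreasing by (i).

(iii) Since $f_{r-1}-ht_r=t_{r-1}-(1+h)t_r=y_i\omega/T>0$, we have $1/d_i\le y_i+1/h$. The other two bounds follow from $(1-y_i)f_{r-1}\le\mathbb P(Y=r-1)$ and $y_if_{r-1}\le\mathbb P(Y=r)\le T$.

(iv) It suffices to show that $\mathbb P(Y=r)\le2\,\mathbb P(Y=r-1)$. If this fails, log-concavity gives $\mathbb P(Y=r-k)<2^{-k}\,\mathbb P(Y=r)$ for all $k\ge1$. Summing yields $1-T<T$, a contradiction. ∎

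Classical comparisons of Poisson binomial tails assume a majorization relation between the parameter vectors (see [13]). The next result assumes only that the coordinates that decrease outweigh those that increase by a constant factor. Changes are measured by $\ln(1+sy_i)=\ln\mathbb E(1+s)^{Y_i}$, the function in the Chernoff bound. Unlike that bound, the conclusion loses nothing in the probability.

**Proposition 2.2.** *Let $y^0,y^1\in(0,1)^m$ with $T(y^0)\le1/2$. Let $s=\max\{1,h(y^0)\}$ and $\phi(t)=\ln(1+st)$. If*
$$
\sum_i\big(\phi(y_i^0)-\phi(y_i^1)\big)^+\ \ge\ 5\sum_i\big(\phi(y_i^1)-\phi(y_i^0)\big)^+, \tag{2.1}
$$
*then $T(y^1)\le T(y^0)$.*

*Proof.* Write (2.1) as $u^*\ge5v^*$. If $v^*=0$, the claim follows from the monotonicity of $T$, so assume $v^*>0$. On the rectangle $[0,u^*]\times[0,v^*]$, define $y(u,v)$ by
$$
\phi(y_i(u,v))=\phi(y_i^0)-\frac u{u^*}\big(\phi(y_i^0)-\phi(y_i^1)\big)^++\frac v{v^*}\big(\phi(y_i^1)-\phi(y_i^0)\big)^+ .
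$$
Each $y_i(u,v)$ lies between $y_i^0$ and $y_i^1$, with $y(0,0)=y^0$ and $y(u^*,v^*)=y^1$.

Regard $g=\ln T$ and $h$ as smooth functions of $(u,v)$. Both $-g_u$ and $g_v$ are convex combinations of the positive numbers $e_i=d_i(1+sy_i)/s$. By Lemma 2.1(i), $h_u>0>h_v$. By the implicit function theorem, the level curves of $g$ and of $h$ are therefore smooth increasing graphs, and each can be followed until $u=u^*$ or $v=v^*$.

Note that $se_i=(1-y_i)d_i+(1+s)y_id_i$. Lemma 2.1(iii) and (iv) give three estimates:

- (a) Where $h\ge s$, we have $d_i\ge s/(1+sy_i)$, so $e_i\ge1$.
- (b) Where $h\le s$, we have $se_i\le h+1+s\le3s$, so $e_i\le3$.
- (c) If $s=1$, then $h\le e_i\le5h$ wherever $h\le1$ and $T\le1/2$.

We claim that
$$
h(u_0,v_0)=s\quad\Longrightarrow\quad g(u^*,v^*)\le g(u_0,v_0)-(u^*-u_0)+3(v^*-v_0). \tag{2.2}
$$
Follow the curve $h=s$ from $(u_0,v_0)$. Both (a) and (b) hold on it. If it reaches $v=v^*$, continue by increasing $u$. Then $h\ge s$, so (a) holds. If it reaches $u=u^*$, continue by increasing $v$. Then $h\le s$, so (b) holds. Thus $dg\le-du+3\,dv$ along the whole path, which proves (2.2).

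If $h(y^0)\ge1$, apply (2.2) at the origin. Otherwise $s=1$. Follow the level curve of $g$ from the origin to the first point $(u_0,v_0)$ at which $h=1$, $u=u^*$, or $v=v^*$. Estimate (c) holds on this arc, so $du/dv=g_v/(-g_u)\le5$. Hence
$$
u^*-u_0\ge5(v^*-v_0).
$$
If $v_0=v^*$, then $g(u^*,v^*)\le g(u_0,v_0)=g(0,0)$, because $g_u<0$. If $v_0<v^*$, then also $u_0<u^*$, so $h(u_0,v_0)=1$. In that case (2.2) gives the same conclusion. ∎

## 3. An Application: Feasibility Cuts for Probabilistic Partial Set Covering

### 3.1. Cuts at Binary Points

Let $\bar x$ be an infeasible binary vector with support $J_1$, and let $J_0=V_1\setminus J_1$. The cut of [16, Proposition 2.1] is
$$
\sum_{j\in J_0}x_j\ge\kappa . \tag{3.1}
$$
It is valid if no $\kappa-1$ additional sets make $\bar x$ feasible. The algorithm of [16] uses $\kappa\in\{1,2\}$, and tests $\kappa=2$ by evaluating $\mathcal A(J_1\cup\{j\})$ for $j\in J_0$. The same oracle values give a stronger cut. Write $\delta_j(S)=\mathcal A(S\cup\{j\})-\mathcal A(S)$ and $\Phi=1-\mathcal A$.

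**Proposition 3.1.** *Let $S\subseteq S'\subseteq V_1$ and $j\notin S'$.*

*(i) In both models, $\delta_j(S')\mathcal A(S)\le\delta_j(S)\mathcal A(S')$.*

*(ii) Under linear thresholds, $\delta_j(S')\Phi(S)\ge\delta_j(S)\Phi(S')$.*

*Proof.* Replace $P(X,i)$ by $\eta+(1-2\eta)P(X,i)$ under linear thresholds, and by $1-(1-\eta)\prod_{j\in X}(1-(1-\eta)a_{ij})$ under independent coverage. The resulting probabilities $p_i$ lie in $(0,1)$. It suffices to prove the claims for them and let $\eta\downarrow0$.

For (i), take $y=p$ and $r=\tau$. Adding $j$ adds a fixed nonnegative vector to $p$ under linear thresholds, and to $(-\ln(1-p_i))_i$ under independent coverage. The partial derivatives of $\ln T$ in these coordinates are $d_i$ and $(1-p_i)d_i$, respectively. They are nonincreasing by Lemma 2.1(ii). Hence $\ln\mathcal A$ increases no more at $S'$ than at $S$.

For (ii), take $y=\mathbf 1-p$ and $r=m-\tau+1$, so that $T=\Phi$. Adding $j$ subtracts a fixed nonnegative vector from $y$. The derivatives $d_i$ along this move are at least as large from $S'$ as from $S$. Hence $\ln\Phi$ decreases at least as much at $S'$. ∎

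Part (i) says that $\ln\mathcal A$ is submodular. For $\tau=m$, a case treated separately in [18], this is immediate because $\ln\mathcal A$ is a sum over the items. We can now use a cover inequality of the type introduced by Wolsey [15].

**Proposition 3.2.** *If $0<\mathcal A(J_1)<1-\epsilon$, then*
$$
\sum_{j\in J_0}\min\left\{1,\ \frac{\ln\mathcal A(J_1\cup\{j\})-\ln\mathcal A(J_1)}{\ln(1-\epsilon)-\ln\mathcal A(J_1)}\right\}x_j\ge1 \tag{3.2}
$$
*is valid for PPSC in both models. On binary vectors, it implies the cut (3.1) generated at $\bar x$ with $\kappa\in\{1,2\}$.*

*Proof.* For feasible $X$, repeated use of Proposition 3.1(i) gives
$$
1-\epsilon\le\mathcal A(J_1\cup X)\le\mathcal A(J_1)\prod_{j\in X\setminus J_1}\Big(1+\frac{\delta_j(J_1)}{\mathcal A(J_1)}\Big). \tag{3.3}
$$
Taking logarithms and truncating the coefficients at the right-hand side gives (3.2). All its coefficients are at most one, so it implies the cut with $\kappa=1$. If $\kappa=2$ is admissible, all coefficients are less than one, so a binary solution has at least two ones in $J_0$. ∎

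No choice of $\kappa$ makes the cuts (3.1) converge quickly.

**Example 3.3.** Let $m$ be even, $\tau=m/2$ and $\epsilon<1$. The sets are the $m$ singletons, each of cost 1, and $V_2$ itself, of cost $m$. Each set covers its items with probability one, so $\mathrm{OPT}=m/2$.

An infeasible $\bar x$ omits the large set and more than half of the singletons. The large set alone is feasible, so only $\kappa=1$ is valid. In any collection of these cuts, some singleton therefore satisfies more than half. Repeating this choice satisfies $N\ge1$ cuts with at most $1+\log_2N$ singletons. Thus the integer master problem has value at most $1+\log_2N$, and termination requires $N\ge2^{m/2-1}$.

### 3.2. Separable Scores for Independent Probability Coverage

Sections 3.2–3.4 concern the independent probability coverage model. We first perturb the instance so that all computations can use rational numbers.

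Let $D$ be the product of the denominators of the $a_{ij}$. Since $\mathcal A(X)$ is multilinear in the $a_{ij}$ with integer coefficients, $D\mathcal A(X)$ is an integer. Let $L$ be the least integer with $2^L>6mD$. In polynomial time, compute rationals $w_{ij}\ge0$ such that $w_{ij}=0$ when $a_{ij}=0$, and $|2^{-w_{ij}}-(1-a_{ij})|\le2^{-L}/n$. Define
$$
\lambda_i(X)=2^{-L}+\sum_{j\in X}w_{ij},\qquad q_i(X)=2^{-\min\{\lambda_i(X),L\}},\qquad p_i(X)=1-q_i(X).
$$
The rounding, the offset $2^{-L}$, and the truncation at $L$ each change a coverage probability by at most $2^{-L}$.

For $p\in[0,1]^m$, let $\sigma_p$ be a sum of independent Bernoulli variables with means $p_i$, and let $F(p)=\mathbb P(\sigma_p\ge\tau)$. The partial derivatives of $F$ lie in $[0,1]$, so $|F(p(X))-\mathcal A(X)|\le3m2^{-L}<1/(2D)$. By integrality,
$$
F(p(S))\ge F(p(X))\quad\Longrightarrow\quad\mathcal A(S)\ge\mathcal A(X). \tag{3.4}
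$$

The parameter $s$ of Proposition 2.2, for the uncovered and the covered items respectively, is
$$
s^+(p)=\max\Big\{1,\frac{\mathbb P(\sigma_p=\tau)}{1-F(p)}\Big\},\qquad s^-(p)=\max\Big\{1,\frac{\mathbb P(\sigma_p=\tau-1)}{F(p)}\Big\}.
$$
All $p_i(X)$ and $q_i(X)$ are at least $2^{-L-1}$. Hence $s^\pm(p(X))<2^K$, where $K=m(L+1)$. Every selection $X$ therefore belongs to one of the following $K+1$ classes:

- *Class $k\in\{0,\dots,K-1\}$:* $F(p(X))\ge1/2$ and $2^k\le s^+(p(X))<2^{k+1}$.
- *Class $*$:* $F(p(X))<1/2$.

Next we approximate $\phi$ by piecewise linear functions of $\lambda$. The *levels*
$$
\Lambda=\{2^{1-L},2^{2-L},\dots,\tfrac12\}\cup\{1,2,\dots,L\}
$$
divide $[2^{-L},L]$ into cells, and we name each cell by its right endpoint $\ell$. Put $\hat q_\ell=2^{-\lceil\ell\rceil}$ and $\hat p_\ell=\min\{\ell,1\}$. For $\lambda$ in cell $\ell$, the numbers $q=2^{-\lambda}$ and $p=1-q$ satisfy
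$$
\hat q_\ell\le q\le2\hat q_\ell,\qquad \hat p_\ell/4\le p\le\hat p_\ell. \tag{3.5}
$$
Here we used $\lambda/2\le1-2^{-\lambda}\le\lambda$ for $0\le\lambda\le1$.

For $k=0,\dots,K$, the *scores* $\psi_k^+$ and $\psi_k^-$ are the continuous piecewise linear functions that are constant for $\lambda\ge L$ and have slopes
$$
g^+_{k\ell}=\frac{\hat q_\ell}{1+2^k\hat q_\ell},\qquad g^-_{k\ell}=\frac{\hat q_\ell}{1+2^k\hat p_\ell}
$$
on cell $\ell$. These slopes are positive and nonincreasing in $\ell$. We can thus fix the additive constant so that each score has the form
$$
\psi(\lambda)=\sum_{\ell\in\Lambda}c_\ell\min\{\lambda,\ell\},\qquad c_\ell\ge0,
$$
where the $c_\ell$ are rationals of polynomial length.

**Definition 3.4.** A selection $S$ *outweighs* $X$ for the score $\psi$ if
$$
\sum_i\big(\psi(\lambda_i(S))-\psi(\lambda_i(X))\big)^+\ \ge\ 160\sum_i\big(\psi(\lambda_i(X))-\psi(\lambda_i(S))\big)^+ .
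$$
We call the left sum the *gain* and the right sum the *loss*.

**Proposition 3.5.**

*(i) If $X$ is in class $k$ and $S$ outweighs $X$ for $\psi_k^+$, then $\mathcal A(S)\ge\mathcal A(X)$.*

*(ii) Let $X$ be in class $*$, and let $S\subseteq S'$ satisfy $s^-(p(S))\ge2^k$ and $s^-(p(S'))\le2^{k+2}$. If $S$ outweighs $X$ for $\psi_k^-$, then $\mathcal A(S')\ge\mathcal A(X)$.*

*Proof.* Let $s\in[2^k,2^{k+2}]$, $q=2^{-\min\{\lambda,L\}}$ and $p=1-q$. Consider $\chi^+(\lambda)=-\ln(1+sq)$ and $\chi^-(\lambda)=\ln(1+sp)$. For $\lambda<L$, their derivatives divided by $s\ln2$ are $q/(1+sq)$ and $q/(1+sp)$. By (3.5), on cell $\ell$ these lie in $[g^+_{k\ell}/4,\,8g^+_{k\ell}]$ and $[g^-_{k\ell}/4,\,8g^-_{k\ell}]$, respectively. Consequently, if $S$ outweighs $X$ for $\psi_k^\pm$, then the gain measured by $\chi^\pm$ is at least $160/32=5$ times the loss measured by $\chi^\pm$.

(i) Take $s=s^+(p(X))$. Proposition 2.2 applies with $r=m-\tau+1$, $y^0=q(X)$ and $y^1=q(S)$. It gives $1-F(p(S))\le1-F(p(X))$, and we conclude by (3.4).

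(ii) By continuity, the segment from $p(S)$ to $p(S')$ contains a point $\bar p$ with $s:=s^-(\bar p)\in[2^k,2^{k+2}]$. If $F(\bar p)>1/2$, then $F(\bar p)>F(p(X))$.

Otherwise, note that replacing $p(S)$ by $\bar p\ge p(S)$ can only increase the gain and decrease the loss. Proposition 2.2 therefore applies with $r=\tau$, $y^0=\bar p$ and $y^1=p(X)$. In both cases $F(p(X))\le F(\bar p)\le F(p(S'))$, and we conclude by (3.4). ∎

### 3.3. Valid Inequalities and a Rounding Procedure

The techniques of this subsection come from deterministic covering. Knapsack cover inequalities, separated only at the set of large coordinates, are due to Carr et al. [2]. Proposition 3.7 adapts the rounding with alteration of Chekuri and Quanrud [4]. The split into well covered and poorly covered elements follows Inamdar and Varadarajan [10], and the greedy treatment of the latter follows Chekuri, Quanrud and Zhang [5]. We need a stronger conclusion than a bound on the total score, namely that the rounded selection outweighs its competitors.

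For a score $\psi$, let $\Psi(X)=\sum_i\psi(\lambda_i(X))$. This function is nondecreasing and submodular. For $H\subseteq V_1$, put $u_{i\ell}=\ell-\lambda_i(H)$, and call the pair $(i,\ell)\in V_2\times\Lambda$ *open* if $u_{i\ell}>0$. For an open pair, let
$$
z_{i\ell}(x)=\sum_{j\notin H}\min\{1,w_{ij}/u_{i\ell}\}\,x_j .
$$

**Proposition 3.6.** *For every $H$, every partition $I_0\cup I_1$ of the open pairs, and every selection $X$,*
$$
\Psi(X)\le M_\psi(x):=\Psi(H)+\sum_{(i,\ell)\in I_1}c_\ell u_{i\ell}+\sum_{(i,\ell)\in I_0}c_\ell u_{i\ell}\,z_{i\ell}(x). \tag{3.6}
$$

*Proof.* We have
$$
\Psi(X)\le\Psi(H\cup X)=\Psi(H)+\sum_{(i,\ell)\text{ open}}c_\ell\min\Big\{u_{i\ell},\sum_{j\in X\setminus H}w_{ij}\Big\}.
$$
Each minimum is at most $u_{i\ell}$ and at most $u_{i\ell}z_{i\ell}(x)$. ∎

For $I_1=\emptyset$, (3.6) is the submodular inequality of Nemhauser and Wolsey [12]. With binary weights, no offset, the single level $\ell=1$ and $H=\emptyset$, it gives the inequalities that the separation routine of [16] generates for a sampled scenario.

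Fix integers $\beta$ and $t_0$ with
$$
6\le\beta-\ln\Delta-\ln\ln(3\Delta)\le8,\qquad 1\le t_0-\ln\beta\le3 .
$$
Then $6\le\beta\le10\ln(3\Delta)$ and $e^{\beta-3}\ge20\Delta\ln(3\Delta)$. It follows that
$$
2\Delta\beta e^{3-\beta}\le1,\qquad (1-1/\beta)t_0\ge\ln\beta,\qquad \beta+1+2(t_0+160)\le\rho. \tag{3.7}
$$

For an integer budget $B\ge1$, let $V_B=\{j:b_j\le B\}$ and
$$
Q_B=\{x\in[0,1]^n:\ b^\top x\le B,\ \ x_j=0\text{ for }j\notin V_B\}.
$$
Given a rational point $\bar x\in Q_B$, we always choose
$$
H=\{j:\bar x_j\ge1/\beta\},\qquad I_1=\{(i,\ell)\text{ open}:z_{i\ell}(\bar x)\ge1-2/\beta\}.
$$
These sets do not depend on the score.

**Proposition 3.7.** *In polynomial time, we can find $\bar S$ with $H\subseteq\bar S\subseteq V_B$ such that $b(\bar S)\le(\beta+1)B$ and $\lambda_i(\bar S)\ge\ell$ for all $(i,\ell)\in I_1$.*

*Proof.* In this proof, $j$ ranges over $V_B\setminus H$, and $i$ ranges over the items that occur in $I_1$. For each $i$, take the largest $\ell$ with $(i,\ell)\in I_1$, and put $\alpha_{ij}=\min\{1,w_{ij}/u_{i\ell}\}$. It suffices to achieve $\sum_{j\in\bar S\setminus H}\alpha_{ij}\ge1$ for each $i$. Let $\pi_j=\beta\bar x_j<1$ and $\mu=\beta-2\ge4$, so that $\sum_j\alpha_{ij}\pi_j\ge\mu$.

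For each $i$, find an optimal vertex of
$$
\min\Big\{\sum_jb_jv_j:\ \sum_j\alpha_{ij}v_j\ge2,\ \ 0\le v\le\mathbf 1\Big\}.
$$
It has at most one fractional coordinate. Hence the set $E_i$ of its coordinates equal to one satisfies $\sum_{j\in E_i}\alpha_{ij}\ge1$. The vector with $v_j=2\pi_j/\mu$ when $\alpha_{ij}>0$, and $v_j=0$ otherwise, is feasible. Each $j$ has $\alpha_{ij}>0$ for at most $\Delta$ items, so $\sum_ib(E_i)\le2\Delta\beta B/\mu$.

Consider the multilinear function
$$
W(\xi)=\sum_jb_j\xi_j+\sum_ib(E_i)\,\mu\prod_j\big(1-(1-1/\mu)\alpha_{ij}\xi_j\big).
$$
At $\xi=\pi$, each product is at most $e^{1-\mu}=e^{3-\beta}$. By (3.7), $W(\pi)\le\sum_jb_j\pi_j+B$. Round the coordinates of $\pi$ one at a time without increasing $W$, and call the resulting binary vector $\xi$.

Let $\bar S$ be the union of $H$, the support of $\xi$, and all $E_i$ with $\sum_j\alpha_{ij}\xi_j<1$. By convexity, $1-(1-1/\mu)\alpha\ge\mu^{-\alpha}$ for $\alpha\in[0,1]$. So, for each such $i$, the multiplier of $b(E_i)$ in $W(\xi)$ is at least one. Since $b(H)+\sum_jb_j\pi_j\le\beta\, b^\top\bar x$, we obtain
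$$
b(\bar S)\le b(H)+W(\xi)\le(\beta+1)B.\qquad∎
$$

We add all sets of cost zero to $\bar S$. For a score $\psi$, we then extend $\bar S$ greedily. At the current selection $S$, add a set $j\in V_B\setminus S$ that maximizes $\Psi_j(S)/b_j$, where $\Psi_j(S)=\Psi(S\cup\{j\})-\Psi(S)$. Stop when the added cost reaches $(t_0+159)B$ or $V_B$ is exhausted. Call the result $S(\psi)$. Then
$$
b(S(\psi)\setminus\bar S)\le(t_0+160)B. \tag{3.8}
$$

**Proposition 3.8.** *For the score $\psi$, the selection $S(\psi)$ outweighs every $X$ with $b(X)\le B$ and $M_\psi(x)\le M_\psi(\bar x)$.*

*Proof.* If $S(\psi)=V_B$, then $X\subseteq S(\psi)$ and the loss is zero. Assume otherwise. For $S\supseteq\bar S$ and $(i,\ell)\in I_0$, let $f_{i\ell}(S)=\min\{u_{i\ell},\sum_{j\in S\setminus H}w_{ij}\}$. Put
$$
\Psi^\circ=\Psi(H)+\sum_{I_1}c_\ell u_{i\ell},\qquad R=\sum_{I_0}c_\ell u_{i\ell}z_{i\ell}(\bar x).
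$$
Then $M_\psi(\bar x)=\Psi^\circ+R$. By Proposition 3.7, for $j\notin S$,
$$
\Psi(S)=\Psi^\circ+\sum_{I_0}c_\ell f_{i\ell}(S),\qquad \Psi_j(S)=\sum_{I_0}c_\ell\min\{w_{ij},u_{i\ell}-f_{i\ell}(S)\}.
$$

Fix a pair in $I_0$, and abbreviate $u=u_{i\ell}$, $f=f_{i\ell}(S)$ and $z=z_{i\ell}(\bar x)<1-2/\beta$. We claim that
$$
\sum_{j\notin S}\bar x_j\min\{w_{ij},u-f\}\ge uz-(1-1/\beta)f. \tag{3.9}
$$
If $f=u$, the right-hand side is negative. If $f<u$, then the sets in $S\setminus H$ contribute at most $f/\beta$ to $uz$, because $\bar x_j<1/\beta$ outside $H$. The left-hand side is therefore at least
$$
\Big(1-\frac fu\Big)\sum_{j\notin S}\bar x_j\min\{w_{ij},u\}\ge\Big(1-\frac fu\Big)\Big(uz-\frac f\beta\Big)\ge uz-\Big(z+\frac1\beta\Big)f .
$$
This proves (3.9). Summing it with weights $c_\ell$, and using $\bar x\in Q_B$, gives
$$
B\max_{j\in V_B\setminus S}\frac{\Psi_j(S)}{b_j}\ \ge\ \sum_{j\notin S}\bar x_j\Psi_j(S)\ \ge\ R-(1-1/\beta)(\Psi(S)-\Psi^\circ). \tag{3.10}
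$$

Let $G(t)$, for $0\le t\le t_1$, be the piecewise linear interpolation of $\Psi$ along the greedy sequence, where $tB$ is the added cost. Thus $t_1\ge t_0+159$ and $G(t_1)=\Psi(S(\psi))$. The function $G$ is nondecreasing, and it is concave by submodularity.

Put $E(t)=R-(1-1/\beta)(G(t)-\Psi^\circ)$. By (3.10), $G'\ge E$ between breakpoints, so $E'\le-(1-1/\beta)E$. Since $E(0)\le R$, (3.7) gives $E(t_0)\le R/\beta$. With Proposition 3.6, this yields
$$
G(t_0)\ge\Psi^\circ+R=M_\psi(\bar x)\ge M_\psi(x)\ge\Psi(X).
$$

Let $\theta$ be the last slope of $G$, and let $S=S(\psi)$. By concavity,
$$
\text{gain}-\text{loss}=\Psi(S)-\Psi(X)\ge G(t_1)-G(t_0)\ge159\,\theta .
$$
By submodularity and the last greedy choice, $\Psi_j(S)\le\theta b_j/B$ for every $j\in V_B\setminus S$. Therefore
$$
\text{loss}\le\Psi(S\cup X)-\Psi(S)\le\sum_{j\in X\setminus S}\Psi_j(S)\le\theta .
$$
Hence the gain is at least 160 times the loss. ∎

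### 3.4. A Polynomial Decomposition Approach with a Probability Oracle

We treat each class as a separate branch. Let $\gamma$ be the coefficient vector of the affine function $M_\psi$. Fix a common denominator $N$ of all the numbers $c_\ell w_{ij}$, $c_\ell\ell$ and $c_\ell2^{-L}$, over all scores. It can be chosen with polynomial length, and $N\gamma$ is integral for every $H$ and $I_1$.

> **Algorithm 1: Subroutine RoundOrCut**
>
> *Input:* a budget $B$, a class, and a rational point $\bar x\in Q_B$.
>
> 1. Compute $H$, $I_1$ and $\bar S$.
> 2. For class $k$, set $\psi=\psi_k^+$ and $S=S(\psi)$.
> 3. For class $*$, compute $S_k=S(\psi_k^-)$ for $k=0,\dots,K$, and integers $\nu_k\ge0$ with $2^{\nu_k}\le s^-(p(S_k))\le2^{\nu_k+2}$. Take the largest $k$ with $\nu_k\ge k$. Set $\psi=\psi_k^-$ and $S=S_k\cup S_{k+1}$.
> 4. If $\mathcal A(S)\ge1-\epsilon$, return $S$.
> 5. Otherwise, return the feasibility cut
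> $$N\gamma^\top x\ge\lfloor N\gamma^\top\bar x\rfloor+1. \tag{3.11}$$

At a binary point, (3.11) reads $\sum_{j\in J_0}N\gamma_jx_j\ge1$. In this sense, it extends the no-good cut to fractional points.

**Proposition 3.9.** *Algorithm 1 runs in polynomial time. It returns either a feasible selection of cost at most $\rho B$, or a cut that is violated by $\bar x$ and satisfied by every feasible $X$ of the given class with $b(X)\le B$. The encoding length of the cut is bounded by a polynomial in the size of the instance, independently of $\bar x$.*

*Proof.* Step 3 requires $s^-(p(S_k))$ only within a factor two. The ratio that defines $s^-$ is a quotient of degree-$m$ polynomials in the $p_i$ and $q_i$, with nonnegative coefficients. It therefore suffices to run the dynamic program on approximations of $p_i$ and $q_i$ with relative error at most $1/(10m)$. These are computable in polynomial time, because $p_i,q_i\ge2^{-L-1}$. Since $\nu_0\ge0$ and $\nu_K<K$, the index $k$ exists and is less than $K$.

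The selection $S$ consists of $\bar S$ and at most two greedy extensions. Proposition 3.7, (3.7) and (3.8) give $b(S)\le\rho B$.

Now suppose that $S$ is infeasible. Let $X$ be a feasible selection of the given class with $b(X)\le B$, and suppose that $\gamma^\top x\le\gamma^\top\bar x$. By Proposition 3.8, $S(\psi)$ outweighs $X$.

- For class $k$, Proposition 3.5(i) gives $\mathcal A(S)\ge\mathcal A(X)$.
- For class $*$, we have $s^-(p(S_k))\ge2^k$ and $\nu_{k+1}\le k$. By Lemma 2.1(i), $s^-(p(S))\le s^-(p(S_{k+1}))\le2^{k+2}$. Proposition 3.5(ii), applied to $S_k\subseteq S$, gives $\mathcal A(S)\ge\mathcal A(X)$.

Both cases contradict the infeasibility of $S$. Thus the integer $N\gamma^\top x$ exceeds $N\gamma^\top\bar x$, so $X$ satisfies (3.11). The point $\bar x$ violates it.

Finally, $N\gamma$ is a nonnegative integer vector of polynomial length, and the right-hand side of (3.11) is an integer between $1$ and $1+\sum_jN\gamma_j$. ∎

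We use the following form of the ellipsoid method [9, Theorem 6.4.1]. Suppose that a polyhedron in $\mathbb R^n$ has a description by inequalities of encoding length at most $\varphi$, and is given by a separation oracle returning such inequalities. Then a deterministic algorithm finds a point in the polyhedron, or correctly asserts that it is empty, with a number of steps and oracle calls polynomial in $n$ and $\varphi$.

*Proof of Theorem 1.1.* Fix $B\ge1$ and a class, and run the ellipsoid method as follows. Answer a query outside $Q_B$ by a violated constraint of $Q_B$. Answer a query in $Q_B$ by calling Algorithm 1, and stop if it returns a selection. If it returns a cut with $\gamma=0$, also stop: the class then has no feasible member of cost at most $B$.

All answers have polynomial length and are correct separation answers for the empty polyhedron. So, unless we stop earlier, the method asserts emptiness after polynomially many steps. The same answers are also correct for the polyhedron defined by the inequalities returned during the run. That polyhedron must therefore be empty. By Proposition 3.9, the class has no feasible member of cost at most $B$.

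After running all $K+1$ classes, we have either a feasible selection of cost at most $\rho B$ (success), or a proof that $\mathrm{OPT}>B$ (failure).

If the sets of cost zero form a feasible selection, return it with $B=0$. Otherwise, count budget $0$ as a failure, and count budget $b(V_1)$ as a success with selection $V_1$. Bisection, keeping a failure at the lower end and a success at the upper end, finds an integer $B$ with success at $B$ and failure at $B-1$. Then $B\le\mathrm{OPT}$, and the selection found at $B$ costs at most $\rho B$. ∎

### 3.5. The Linear Threshold Model

In this model, expected coverage is linear in $x$. We use it to reach probability $1/2$, and then continue greedily with the oracle.

**Lemma 3.10.** *Let $p,p'\in[0,1]^m$ with $F(p)\ge1/2$. If $\sum_i(p_i'-p_i)^+\ge11\sum_i(p_i-p_i')^+$, then $F(p')\ge1/2$.*

*Proof.* Suppose not, and choose $\alpha$ with $\max\{F(p'),5/11\}<\alpha<1/2$. Apply the map $t\mapsto\eta+(1-2\eta)t$ to all coordinates of both vectors. For small $\eta>0$, it preserves the assumed inequality between the sums, as well as $F(p')<\alpha<F(p)$.

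Next move $p'$ toward $\mathbf 1$ until $F(p')=\alpha$. This also preserves the inequality, and both vectors now lie in $(0,1)^m$. With $r=\tau$, we have $1+h(p')\le1/\alpha\le11/5$, so $s=\max\{1,h(p')\}\le6/5$. The slopes of $\ln(1+st)$ on $[0,1]$ differ by a factor of at most $1+s\le11/5$. Thus (2.1) holds with $y^0=p'$ and $y^1=p$. Proposition 2.2 gives $F(p)\le\alpha$, a contradiction. ∎

*Proof of Theorem 1.2.* By the bisection above, it suffices to find a feasible selection of cost at most $(2\ln(1/\epsilon)+79)B$ whenever $B\ge\mathrm{OPT}>0$. Let $X\subseteq V_B$ be optimal. We use only sets in $V_B$, and start with all sets of cost zero.

*First stage.* Let $\bar a_j=\sum_ia_{ij}$. Add sets in nonincreasing order of $\bar a_j/b_j$ until the cost reaches $11B$ or $V_B$ is exhausted. The resulting selection $S$ costs at most $12B$. If $S=V_B$, it is feasible and we are done. Otherwise, let $\theta$ be the last ratio used. Then
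$$
\sum_i\big(P(X,i)-P(S,i)\big)^+\le\sum_{j\in X\setminus S}\bar a_j\le\theta B
$$
and
$$
\sum_i\big(P(S,i)-P(X,i)\big)\ge\theta\big(b(S)-b(X)\big)\ge10\,\theta B .
$$
Lemma 3.10 gives $\mathcal A(S)\ge1/2$.

*Second stage.* While the current selection $Z$ is infeasible, add a set that maximizes $\delta_j(Z)/b_j$. For every infeasible $Z$ with $\mathcal A(Z)\ge1/2$, inequality (3.3) and $\ln t\ge1-1/t$ give
$$
\sum_{j\in X\setminus Z}\delta_j(Z)\ge\mathcal A(Z)\ln\frac{1-\epsilon}{\mathcal A(Z)}\ge\frac{\Phi(Z)-\epsilon}2 . \tag{3.12}
$$
So a step that adds $j$ multiplies $\Phi-\epsilon$ by at most $e^{-b_j/(2B)}$. Let $S'$ be the first iterate with $\Phi(S')\le2\epsilon$. The second stage spends at most $(2\ln(1/\epsilon)+1)B$ to reach it.

If $S'$ is feasible, we are done. Otherwise, let $S''$ be the last infeasible iterate. For $S'\subseteq Z\subseteq S''$ and $j\notin Z$, the two parts of Proposition 3.1 give
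$$
\tfrac12\delta_j(S')\le\delta_j(Z)\le2\delta_j(S'). \tag{3.13}
$$
Now fix $Z=S'\cup(S''\cap X)$. Let $j^*$ maximize $\delta_j(Z)/b_j$ over $X\setminus Z=X\setminus S''$, and let $\zeta$ be the maximum. By (3.12), $0<\Phi(Z)-\epsilon\le2\zeta B$.

Each $j\in S''\setminus Z$ was chosen at an iterate at which $j^*$ was available. By (3.13), the increments of $j$ and $j^*$ at that iterate are within a factor 4 of their values at $Z$. Hence $\delta_j(Z)\ge\zeta b_j/16$. Proposition 3.1(ii) gives
$$
\epsilon<\Phi(S'')\le\Phi(Z)\prod_{j\in S''\setminus Z}\Big(1-\frac{\delta_j(Z)}{\Phi(Z)}\Big).
$$
Taking logarithms and using $\Phi(Z)\le2\epsilon$, we obtain
$$
\frac{\zeta}{16}\,b(S''\setminus Z)\le\sum_{j\in S''\setminus Z}\delta_j(Z)\le\Phi(Z)\ln\frac{\Phi(Z)}\epsilon\le2(\Phi(Z)-\epsilon)\le4\zeta B .
$$
Therefore $b(S''\setminus S')\le64B+b(X)\le65B$. The final step costs at most $B$. The total cost is at most $(12+2\ln(1/\epsilon)+1+65+1)B$. ∎

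A guarantee like that of Theorem 1.1, uniform in $\epsilon$, is unlikely to exist in this model. Manurangsi [11] proved that, under the exponential time hypothesis (ETH), there is a constant $c>0$ such that densest $k$-subgraph on $n$ vertices has no polynomial-time $n^{1/(\log\log n)^c}$-approximation.

**Proposition 3.11.** *Under ETH, PPSC with linear thresholds has no polynomial-time approximation factor polylogarithmic in $m+n$ when $\epsilon\in(0,1/2]$ is part of the input.*

*Proof.* Given a graph, let the vertices be sets of unit cost, let the $m$ edges be items, and let $\tau=1$. Put $\eta=2^{-m-1}$. Let $a_{ij}=(1-\eta)/2$ if $j$ is an end of edge $i$, and $a_{ij}=0$ otherwise. If $X$ spans $e(X)$ edges, then
$$
2^{-m}\eta^{e(X)}\le\Phi(X)\le\eta^{e(X)}.
$$
Thus, for $\epsilon=\eta^t$ with $t\in\{1,\dots,m\}$, $X$ is feasible exactly when $e(X)\ge t$.

Run an $\alpha$-approximation for every $t$. When $t$ is the optimal value of densest $k$-subgraph, with $k\ge2$, it returns at most $\alpha k$ vertices spanning at least $t$ edges. If there are more than $k$ vertices, repeatedly delete one of minimum degree until $k$ remain. This retains a fraction at least $k(k-1)/(\alpha k)^2\ge1/(2\alpha^2)$ of the edges. For polylogarithmic $\alpha$, this contradicts [11]. ∎

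## 4. Conclusions and Future Work

We have shown that an oracle's rejection of a suitably rounded solution yields a cut for the fractional point from which it came. For PPSC under independent probability coverage, polynomially many such cuts give a feasible solution and a deterministic lower bound whose ratio is asymptotically best possible unless P = NP. Under linear thresholds, the same comparison of tails gives a constant factor for every fixed risk level in $(0,1/2]$.

The results are theoretical. We have not optimized the additive constants or run computational experiments, and the polynomial bound uses the ellipsoid method. It would be useful to test the cuts (3.2) and (3.11) in a branch-and-cut code. We also leave open the best factor for linear thresholds at a fixed risk level, and the extension to items whose coverage events are dependent.
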